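# On Tell-Tales for Reinforcement Learning: Evidence, Traps, and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning in an unknown environment from a known countable class, where observations may depend arbitrarily on the past. A policy is *self-optimizing* if its average reward converges almost surely to the optimum in every environment of the class. Ryabko and Hutter [RH08] showed that such a policy exists when all environments recover quickly from mistakes, and asked for conditions that are both necessary and sufficient. We give one for all countable classes. Learning is possible exactly when, inside a common safe region, an agent who *knows* the environment can earn its optimal value while statistically refuting every environment of higher value. This is an interactive counterpart of the weak tell-tale condition for language generation [KMV24], and it extends to every measurable success criterion. We then apply it to environments that recover slowly. If recovery can multiply the elapsed time by $\lambda$, a policy whose average reward approaches the optimum infinitely often can keep a $1/\lambda^2$ fraction of it in the limit inferior, and this is tight. For Markov decision processes with countably many states, we identify a recurrence property that suffices for learning and cannot be weakened.

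## 1 Introduction

In general reinforcement learning, an agent repeatedly chooses an action and receives an observation and a reward. There are no resets and no Markov assumption. The agent knows only that the environment belongs to a countable class $\mathcal C$. A basic requirement is that it do as well in the long run as an agent who knows the environment. A policy that does so with probability one throughout $\mathcal C$ is called *self-optimizing* [Hut02, RH08].

Two things can prevent this. The first is a *trap*: an action needed in one environment may be irreparably bad in another. The second resembles learning from positive examples [Gol67, Ang80]. Rewards show that a certain value is attainable, but they do not show that nothing better is. The agent has to check, and the checks may be too expensive.

Ryabko and Hutter [RH06, RH08] removed both obstacles by assuming *value-stability*: after any $k$ steps, an informed agent can return to optimal performance at a cost of $o(k)$. They proved that every countable class of value-stable environments has a self-optimizing policy, and showed by an example that $o(k)$ cannot be replaced by $O(k)$.

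**Main Questions.** Value-stability is sufficient but not necessary. Ryabko and Hutter asked for necessary and sufficient conditions, ideally ones that also dispense with countability. To our knowledge, none has been published even for countable classes, the setting of their theorem.

> **Question #1.** *Which countable classes of environments admit a self-optimizing policy?*

Their theorem also leaves out simple environments. An agent that has walked $k$ steps along a line may need $k$ steps to return, and this already violates value-stability.

> **Question #2.** *What can be guaranteed when recovery takes time proportional to the past?*

### 1.1 Our Contributions and Technical Novelty

**Results for Question #1.** Say that a run *refutes* $\mu$ against $\nu$ if the likelihood ratio of $\nu$ to $\mu$ is unbounded along it.

**Informal Theorem 1.1** (see Theorem 3.4). *A countable class has a self-optimizing policy if and only if there is a region of histories, containing the empty one, with the following property. For each environment $\nu$ and each history in the region consistent with it, an agent who knows $\nu$ can stay safely in the region, earn the optimal value of $\nu$, and refute every environment of higher value.*

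The informed agent may use a different policy for each $\nu$ and each starting history. It needs to succeed only with some probability $\delta_\nu>0$. Thus, given the region, learning reduces to separate planning problems in known environments. No mixing, recovery or absolute continuity assumption is made.

*Technical Novelty.* We start from an idea of Kalavasis, Mehrotra and Velegkas [KMV24]. Their lower bounds use only one feature of a success criterion, namely which pairs of targets can be satisfied at once. Their weak Angluin condition accordingly asks a tell-tale to exclude only incompatible targets, so the learner may settle on a wrong but harmless hypothesis. In our setting the learner controls the data, and a stochastic rival may survive every finite sample. We therefore take a tell-tale to be an infinite run that refutes each environment in which it would be a failure. The resulting theorem holds for every measurable goal (Theorem 3.3).

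**Results for Question #2.** Roughly, an environment has *lag* at most $\lambda$ if an informed agent taking over at time $k$ does as well as one that earns nothing until time $\lambda k$ and the optimal value afterwards. Value-stable environments have lag $1$.

**Informal Theorem 1.2** (see Theorem 3.9). *Every countable class of lag at most $\lambda$ has a policy whose average reward has limit superior $V^\ast$ and limit inferior at least $V^\ast/\lambda^2$, where $V^\ast$ is the optimal value. The factor $1/\lambda^2$ is optimal, even for two environments.*

The case $\lambda=1$ recovers the main theorem of [RH08]. For Markov environments, the speed of recovery turns out to be unimportant.

**Informal Theorem 1.3** (see Theorem 3.11). *Consider countable-state Markov decision processes in which the agent can always return to a home state and earn the optimal value from there. A countable class of them has a self-optimizing policy if each member has an optimal policy that returns home infinitely often. Any other process of this kind, unless its value is the maximum possible reward, forms an unlearnable pair with one that has this property.*

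All our results concern countable classes. We do not settle the uncountable part of Ryabko and Hutter's question.

### 1.2 Related Work

**Self-Optimizing Policies.** The closest work is [RH06, RH08]. We use their model and their device of cycling through the class and abandoning hypotheses that fail a test. Testing a rival by running its recovery policy is also their idea, and the example in Section 4.3 refines their example for linear recovery cost. Hutter [Hut02] showed, for expected values and horizon-dependent policies, that Bayes-optimal policies are self-optimizing whenever any policies are. That result does not say which classes have this property.

**Other Notions of Optimality.** Lattimore and Hutter [LH11], Leike et al. [LLOH16], and Cohen, Catt and Hutter [CCH19] compare the agent's discounted value with the optimum *from its current history*. Such criteria forgive an agent that has fallen into a trap. Under a recoverability assumption, [LLOH16] also obtains sublinear expected regret, which does not imply almost sure convergence.

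**Tell-Tales and Related Ideas.** Tell-tales are due to Angluin [Ang80]. The need to rule out parameters that promise more reward is central to regret bounds in adaptive control [ATA89, GL97]. Enumerating strategies until one passes a test underlies the universal users of [GJS12]. Greatest fixed points for almost sure winning are standard for finite families of finite Markov decision processes [RS14]. Restarting to turn a positive probability into probability one is standard in stochastic games [GH10].

## 2 Preliminaries

**Notation.** The action set $\mathcal A$ and the percept set $\mathcal X$ are countable, and each percept carries a reward in $[0,1]$. A *history* is a finite sequence $h=a_1x_1\cdots a_kx_k$, of length $|h|=k$. A *run* $\omega$ is an infinite such sequence. Its prefix of length $t$ is $\omega_t$, and the total reward of that prefix is $R_t$. The space of runs has the product topology, which makes it Polish.

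An *environment* $\nu$ assigns a distribution $\nu(\cdot\mid h,a)$ on $\mathcal X$ to each history and action. The *likelihood* of a history is
$$\nu(h)=\prod_{s\le |h|}\nu(x_s\mid a_1x_1\cdots a_{s-1}x_{s-1},a_s).$$
It does not involve a policy. Given a class $\mathcal C$, a history $h$ is *possible* if $\nu(h)>0$ for some $\nu\in\mathcal C$.

A *policy* $p$ maps histories to actions. When $\nu(h)>0$, we write $P^p_{\nu,h}$ for the law of the run that begins with $h$ and continues according to $p$ and $\nu$. We omit $h$ when it is empty.

**Definition 2.1** (Self-Optimizing Policy [RH08]). A run *earns* $v$ if $R_t/t\to v$. An environment $\nu$ is *explorable*, with value $V^\ast_\nu$, if some policy earns $V^\ast_\nu$ almost surely and every policy satisfies $\limsup R_t/t\le V^\ast_\nu$ almost surely. A policy is *self-optimizing* for a class of explorable environments if it earns $V^\ast_\nu$ almost surely in each member $\nu$.

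We call $\mu$ *better* than $\nu$ if $V^\ast_\mu>V^\ast_\nu$. The bound $\limsup R_t/t\le V^\ast_\nu$ also holds almost surely under every $P^p_{\nu,h}$, because a policy that first plays the actions of $h$ reaches $h$ with positive probability.

**Definition 2.2** (Goal). A *goal* for $\mathcal C$ is a family $(G_\nu)_{\nu\in\mathcal C}$ of Borel sets of runs. A policy $p$ *achieves* it if $P^p_\nu(G_\nu)=1$ for all $\nu\in\mathcal C$.

Self-optimization is the goal $G_\nu=\{\liminf R_t/t\ge V^\ast_\nu\}$. Randomization does not help when $\mathcal C$ is countable: by Fubini's theorem, almost every seed of a successful randomized policy gives a successful deterministic one.

**Likelihood Ratios.** A run $\omega$ *refutes $\mu$ against $\nu$* if no constant $K$ satisfies $\nu(\omega_t)\le K\mu(\omega_t)$ for all $t$. When every $\nu(\omega_t)$ is positive, this means that $\inf_t\mu(\omega_t)/\nu(\omega_t)=0$.

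**Fact 2.3.** *Under $P^p_{\nu,h}$, the process $L_t=\mu(\omega_t)/\nu(\omega_t)$, $t\ge|h|$, is a nonnegative supermartingale, and so converges almost surely to a finite limit. In particular, the true environment is almost surely not refuted against any fixed environment.*

Indeed, with $a=p(\omega_t)$, the conditional expectation of $L_{t+1}$ is at most $\sum_x\mu(\omega_tax)/\nu(\omega_t)=L_t$.

We also use the regularity of Borel probability measures on a Polish space. Every Borel set can be approximated in measure by closed sets from inside and by open sets from outside [Kec95, §17].

## 3 Overview of Results and Techniques

### 3.1 Results on Self-Optimization

Fix a countable class $\mathcal C$ and a goal $(G_\nu)$.

**Definition 3.1** (Tell-Tale). A run $\omega$ is a *tell-tale for $\nu$* if, for every $\mu\in\mathcal C$, either $\omega\in G_\mu$ or $\omega$ refutes $\mu$ against $\nu$. We write $T_\nu$ for the Borel set of these runs.

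Taking $\mu=\nu$ shows that $T_\nu\subseteq G_\nu$.

To account for traps, let $W$ be a set of possible histories. An action $a$ is *$W$-safe* at a history $g$ if every possible history of the form $gax$ lies in $W$. A run is *$W$-safe after $h$* if it extends $h$ and each later action is $W$-safe at the history where it is played.

**Definition 3.2** (Tell-Tale Condition). The goal satisfies the *tell-tale condition* if there are a set $W$ of possible histories, containing the empty history, and numbers $\delta_\nu>0$ with the following property. For every $\nu\in\mathcal C$ and every $h\in W$ with $\nu(h)>0$, some policy $p$ satisfies
$$P^p_{\nu,h}\big(\omega\in T_\nu\text{ and }\omega\text{ is }W\text{-safe after }h\big)\ge\delta_\nu .$$

**Theorem 3.3** (Achievability $\iff$ Tell-Tale Condition). *For a countable class and any goal, the following are equivalent.*

1. *Some policy achieves the goal.*
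2. *The tell-tale condition holds with $\delta_\nu=1$ for all $\nu$.*
3. *The tell-tale condition holds.*

For average reward, this takes the following form.

**Theorem 3.4** (Characterization of Self-Optimization). *A countable class $\mathcal C$ of explorable environments has a self-optimizing policy if and only if there is a set $W$ of possible histories, containing the empty history, with the following property. For every $\nu\in\mathcal C$ and every $h\in W$ with $\nu(h)>0$, there is a policy $p$ such that $P^p_{\nu,h}$-almost surely the run*

- *is $W$-safe after $h$,*
- *earns $V^\ast_\nu$, and*
- *refutes every better $\mu\in\mathcal C$ against $\nu$.*

*The equivalence remains true if "almost surely" is replaced by "with probability at least $\delta_\nu$", where $\delta_\nu>0$ does not depend on $h$.*

To deduce this from Theorem 3.3, take $G_\nu=\{\liminf R_t/t\ge V^\ast_\nu\}$. Up to a $P^p_{\nu,h}$-null set, a run lies in $G_\nu$ exactly when it earns $V^\ast_\nu$. A run that earns $V^\ast_\nu$ lies outside $G_\mu$ exactly when $\mu$ is better than $\nu$.

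As an illustration, suppose the environments are deterministic, each can earn its value from any history consistent with it, and each has finitely many better rivals. Let $W$ contain all possible histories. An agent who knows $\nu$ follows the optimal policy of each surviving better rival until that rival is contradicted. This takes finite time, since $\nu$ cannot deliver the rival's value. The agent then plays optimally for $\nu$. The class is therefore learnable, however slow recovery is.

**Remark 3.5** (A Canonical Region). The set $W$ need not be guessed. Start with all possible histories, and delete each history at which the requirement of Definition 3.2 fails for some $\nu$, with $\delta_\nu=1$. Repeat, taking intersections at limit stages. The deletion map is monotone, so the process stops at its largest fixed point. The goal is achievable exactly when the empty history survives.

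**Remark 3.6** (Stability). Our learner changes its hypothesis finitely often almost surely. For self-optimization, the closed sets in Section 5.1 can be chosen to consist of runs that earn the value of the hypothesis. The final hypothesis then has exactly the true value, although it may be the wrong environment.

**Remark 3.7** (Implications Beyond Average Reward). Theorem 3.3 also characterizes the classes that admit an almost sure regret bound $tV^\ast_\nu-R_t\le O(f(t))$, for any given $f$. The same holds for any other criterion determined by the run, such as playing only finitely many suboptimal actions.

### 3.2 Results on Slow Recovery

**Definition 3.8** (Lag). An explorable environment $\nu$ has *lag at most* $\lambda\ge1$ if for every $\varepsilon>0$ there is $k_\nu(\varepsilon)\ge1$ with the following property. For every history $h$ with $\nu(h)>0$ and length $k\ge k_\nu(\varepsilon)$, some policy $p$ ensures, with $P^p_{\nu,h}$-probability at least $1-\varepsilon$, that
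$$R_t-R_k\ \ge\ V^\ast_\nu\,(t-\lambda k)-\varepsilon t\qquad\text{for all }t\ge k. \tag{1}$$
We call $p$ an *$\varepsilon$-recovery policy* and (1) its *promise*.

Appendix A checks that value-stable environments have lag at most $1$.

**Theorem 3.9** (The Price of Lag).

1. *Let $\mathcal C$ be a countable class of environments of lag at most $\lambda$. There is a policy such that, almost surely in every $\nu\in\mathcal C$,*
$$\limsup_t R_t/t=V^\ast_\nu\qquad\text{and}\qquad\liminf_t R_t/t\ge V^\ast_\nu/\lambda^2 .$$
2. *For every $\lambda>1$ and $v\in(0,1)$, there are environments $\nu$ and $\mu$ of lag at most $\lambda$, with values $v$ and $1$, such that the following holds. Every policy with $\limsup R_t/t=1$ almost surely in $\mu$ has $\liminf R_t/t\le v/\lambda^2$ in $\nu$.*

Next, suppose each percept consists of a reward and a state from a countable set, with a fixed initial state. An environment is a *Markov decision process* (MDP) if the law of the next percept depends only on the current state and action. A state is *reachable* in $\nu$ if it is the current state of some history with positive $\nu$-likelihood.

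**Definition 3.10** (Home and Recurrence). A *home* of an explorable MDP $\nu$ is a reachable state $s^\ast$ such that:

- from every reachable state, some policy reaches $s^\ast$ almost surely; and
- started from $s^\ast$, some policy earns $V^\ast_\nu$ almost surely.

The MDP is *recurrent* if it has a home for which the second policy can be chosen to visit that home infinitely often almost surely.

Return times may have infinite mean, and other policies may drift away forever.

**Theorem 3.11** (Recurrence Is Sufficient and Cannot Be Weakened).

1. *Let $\mathcal C$ be a countable class of explorable MDPs with homes, each of which is recurrent or has value $1$. Then $\mathcal C$ has a self-optimizing policy.*
2. *Let $\nu$ be an explorable MDP with a home that is neither recurrent nor of value $1$. Then there is a recurrent MDP $\mu$, with one additional state, such that $\{\nu,\mu\}$ has no self-optimizing policy.*

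For example, Ryabko and Hutter consider infinitely many Bernoulli arms on a ladder that the agent climbs or descends one rung at a time. They show that it is explorable but need not be value-stable [RH08, §6]. It is recurrent: the agent can spend long sessions at arms whose means approach the supremum, and visit the bottom rung between sessions. Hence every countable class of such ladders is learnable.

### 3.3 Technical Overview

**Lower Bounds.** In language generation, an adversary exploits a missing tell-tale by building an enumeration in phases [KMV24]. Here the learner chooses the actions, and a change of measure takes the place of that construction.

*Idea 1: Failure must come with evidence.* Suppose a policy succeeds almost surely in $\mu$. Then, in any other environment, almost every run that would be a failure in $\mu$ refutes $\mu$.

*Idea 2: A hidden door.* To build a hard rival for a given environment $\nu$, we copy $\nu$ and hide a door to permanent reward at places that are costly to visit. Each visit opens the door with probability $1/2$. Finitely many visits never refute this rival, so in $\nu$ the learner pays the cost infinitely often.

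**Upper Bounds.** Being a tell-tale is a property of an infinite run, so a learner cannot check it directly.

*Idea 3: Closed sets of tell-tales.* We pass to a closed subset of the tell-tales that retains positive probability. Leaving a closed set is visible in finite time, and the learner then moves to its next hypothesis. If it never leaves, the run is a tell-tale for the current hypothesis. Since the truth is not refuted, the run is a success in the true environment.

The two applications then reduce to constructing tell-tales in a known environment. In Theorem 3.9, one factor of $\lambda$ pays for testing a rival and the other for recovering from the test.

## 4 Proofs of Lower Bounds

### 4.1 Tell-Tales Are Necessary (Proof of $1\Rightarrow2$ in Theorem 3.3)

**Lemma 4.1.** *Let $G$ be a Borel set with $P^p_\mu(G)=1$, and let $\nu$ be any environment. Then $P^p_\nu$-almost every run lies in $G$ or refutes $\mu$ against $\nu$.*

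*Proof.* For a positive integer $K$, let
$$B_K=\{\omega\notin G:\ \nu(\omega_t)\le K\mu(\omega_t)\text{ for all }t\}.$$
It suffices to show that $P^p_\nu(B_K)=0$ for each $K$.

Fix $\varepsilon>0$. Since $P^p_\mu(B_K)=0$, the set $B_K$ lies in an open set of $P^p_\mu$-measure below $\varepsilon$. Write this open set as a disjoint union of cylinders $[g]$, where $[g]$ is the set of runs extending the history $g$. Discard the cylinders that miss $B_K$.

Each remaining $g$ satisfies $\nu(g)\le K\mu(g)$. If the actions of $g$ agree with $p$, the two probabilities of $[g]$ are $\nu(g)$ and $\mu(g)$. Otherwise both are zero. In either case $P^p_\nu([g])\le KP^p_\mu([g])$. Summing gives $P^p_\nu(B_K)\le K\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

Now suppose $p$ achieves the goal. Applying Lemma 4.1 to each of the countably many $\mu\in\mathcal C$ gives $P^p_\nu(T_\nu)=1$ for every $\nu\in\mathcal C$.

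Let $W$ be the set of possible histories whose actions agree with $p$. It contains the empty history, and $p(g)$ is $W$-safe at every $g\in W$. If $h\in W$ and $\nu(h)>0$, then $P^p_{\nu,h}$ is $P^p_\nu$ conditioned on the event $[h]$, which has positive probability. So under $P^p_{\nu,h}$ the run is almost surely in $T_\nu$ and $W$-safe after $h$. This proves $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. $\square$

### 4.2 The Hidden Door

Let $\nu$ be explorable with $V^\ast_\nu<1$, and let $D$ be a set of history–action pairs. A step that uses a pair in $D$ is a *knock*.

Add a new percept $\dagger$ with reward $1$, which $\nu$ never emits. The environment $\nu^D$ behaves like $\nu$, with two exceptions. At a knock, it emits $\dagger$ with probability $1/2$ and otherwise draws the percept from $\nu$. Once it has emitted $\dagger$, it does so forever.

**Lemma 4.2.** *If a policy has $\limsup R_t/t=1$ almost surely in $\nu^D$, then in $\nu$ it almost surely knocks infinitely often.*

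*Proof.* The event $\{\limsup R_t/t=1\}$ is null in $\nu$. By Lemma 4.1, almost every run in $\nu$ refutes $\nu^D$ against $\nu$. Along a run without $\dagger$ we have $\nu^D(\omega_t)=2^{-N_t}\nu(\omega_t)$, where $N_t$ counts the knocks up to time $t$. Hence $N_t\to\infty$. $\square$

### 4.3 Lower Bound for Lag (Proof of Theorem 3.9, Part 2)

There are two actions, *work* and *probe*. The action at time $t$ is *warm* if the same action was played at every time $s$ with $t/\lambda<s\le t$. The deterministic environment $\nu$ pays $v$ for warm work and $0$ otherwise. Let $\mu=\nu^D$, where the knocks are the warm probes.

**Values and lags.** Rewards in $\nu$ never exceed $v$, and always working earns $v$. Always probing earns $1$ in $\mu$ almost surely. So both environments are explorable, with values $v$ and $1$.

If one action is repeated after time $k\ge1$, it is warm at every time $t\ge\lambda k$. In $\nu$, working therefore gives $R_t-R_k\ge v(t-\lambda k-1)$ for all $t\ge k$. In $\mu$, probing opens the door within $m$ warm steps with probability at least $1-2^{-m}$, if it is not open already. In that case $R_t-R_k\ge t-\lambda k-m-1$ for all $t\ge k$. Choosing $m$ with $2^{-m}\le\varepsilon$ gives (1) in both environments once $k\ge(m+1)/\varepsilon$.

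**The cost of a knock.** Suppose a warm probe occurs at time $t$ in $\nu$. All actions at times in $(t/\lambda,t]$ are probes and pay nothing. Work at a time $s\in(t,\lambda t)$ is not warm, because $s/\lambda<t<s$. Hence, for $t'=\lceil\lambda t\rceil-1$,
$$\frac{R_{t'}}{t'}\le\frac{vt/\lambda}{\lambda t-1}. \tag{2}$$
The right side tends to $v/\lambda^2$. By Lemma 4.2, the policy in question makes infinitely many warm probes in $\nu$. Therefore $\liminf R_t/t\le v/\lambda^2$. $\square$

### 4.4 Lower Bound without Recurrence (Proof of Theorem 3.11, Part 2)

Let $s^\ast$ be a home of $\nu$, and let $\mu=\nu^D$, where every action taken at $s^\ast$ is a knock. This is an MDP with one new absorbing state $\dagger$.

From any other reachable state, returning repeatedly to $s^\ast$ leads to $\dagger$ almost surely. So $\mu$ is explorable with value $1$, and it is recurrent with home $\dagger$.

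Suppose $p$ is self-optimizing for $\{\nu,\mu\}$. In $\nu$, it almost surely earns $V^\ast_\nu$ and, by Lemma 4.2, visits $s^\ast$ infinitely often. Condition on a history of positive probability that ends at $s^\ast$. The continuation of $p$ is a policy started from $s^\ast$ with the same two properties. Then $\nu$ is recurrent, a contradiction. $\square$

## 5 Proofs of Upper Bounds

### 5.1 Learning from Tell-Tales (Proof of $3\Rightarrow1$ in Theorem 3.3)

Let $W$ and $(\delta_\nu)$ witness the tell-tale condition. For each $\nu\in\mathcal C$ and $h\in W$ with $\nu(h)>0$, fix a policy $p_{\nu,h}$ as in Definition 3.2.

Consider the runs that extend $h$, follow $p_{\nu,h}$ after $h$, are $W$-safe after $h$, and lie in $T_\nu$. They form a Borel set of probability at least $\delta_\nu$ under $P^{p_{\nu,h}}_{\nu,h}$. By regularity, this set contains a closed set $F_{\nu,h}$ of probability at least $\delta_\nu/2$.

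Fix a sequence $\nu_1,\nu_2,\dots$ in which every member of $\mathcal C$ appears infinitely often. The policy $\hat p$ works as follows.

> **for** $j=1,2,\dots$ **do:**
>
> 1. Let $h$ be the current history and let $\nu=\nu_j$. If $\nu(h)=0$, go to the next $j$.
> 2. *(Attempt $j$.)* While the current history $g$ is a prefix of some run in $F_{\nu,h}$, play $p_{\nu,h}(g)$.

On impossible histories, and on histories it does not generate, $\hat p$ is arbitrary. Let $\mu\in\mathcal C$ be the true environment. Almost surely every prefix of the run has positive $\mu$-likelihood, and we work on this event.

**The policy is well defined.** The empty history lies in $W$. Suppose an attempt plays an action at $g$. Then $g$ is a prefix of a run in $F_{\nu,h}$, and $p_{\nu,h}(g)$ is the next action of that run. This action is $W$-safe, so the next history lies in $W$. Hence every attempt starts in $W$.

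Each attempt takes at least one step, because $F_{\nu,h}$ is nonempty. Only finitely many consecutive indices are skipped, because no index with $\nu_j=\mu$ is skipped.

**Some attempt lasts forever.** Suppose an attempt with $\nu_j=\mu$ starts at $h$. Given the past, it never ends with probability $P^{p_{\mu,h}}_{\mu,h}(F_{\mu,h})\ge\delta_\mu/2$. The probability that $m$ such attempts all start and end is therefore at most $(1-\delta_\mu/2)^m$. So almost surely some attempt, not necessarily one for $\mu$, never ends.

**An endless attempt succeeds.** Let $\nu$ and $h$ be its hypothesis and starting history. Every prefix of the run $\omega$ is a prefix of a member of $F_{\nu,h}$. Since this set is closed, $\omega\in F_{\nu,h}\subseteq T_\nu$.

By Fact 2.3 and countability, $P^{\hat p}_\mu$-almost surely the run does not refute $\mu$ against any member of $\mathcal C$. The definition of $T_\nu$ then gives $\omega\in G_\mu$. Thus $P^{\hat p}_\mu(G_\mu)=1$. $\square$

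### 5.2 Upper Bound for Lag (Proof of Theorem 3.9, Part 1)

We first bound how far the average can fall while a promise holds.

**Lemma 5.1.** *Let $0\le a\le u$ and $t\ge k\ge1$. If $R_k\ge ak$ and $R_t-R_k\ge u(t-\lambda k)-\varepsilon t$, then $R_t/t\ge a/\lambda-\varepsilon$.*

*Proof.* If $t\le\lambda k$, then $R_t\ge R_k\ge at/\lambda$. Otherwise, since $u\ge a/\lambda$,
$$R_t\ge\frac a\lambda\,\lambda k+\frac a\lambda\,(t-\lambda k)-\varepsilon t=\Big(\frac a\lambda-\varepsilon\Big)t.\qquad\square$$

We apply Theorem 3.3 to the goal
$$G_\nu=\{\limsup R_t/t\ge V^\ast_\nu\ \text{ and }\ \liminf R_t/t\ge V^\ast_\nu/\lambda^2\}.$$
By explorability, a policy achieving this goal has the properties claimed. Let $W$ contain all possible histories, so that every action is safe.

Fix $\nu$ and $h$ with $\nu(h)>0$, and put $v=V^\ast_\nu$. If $\mu$ is not better than $\nu$, then $G_\nu\subseteq G_\mu$. It therefore suffices to find a policy whose run from $h$ in $\nu$ almost surely lies in $G_\nu$ and refutes every better environment.

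**The construction.** List the better environments as $\mu_1,\mu_2,\dots$, each infinitely often. Choose $0<\varepsilon_j\le2^{-j}$ with $\varepsilon_j<V^\ast_{\mu_j}-v$. If there are no better environments, omit everything below that involves $\mu_j$.

Play arbitrarily until a time $k_1\ge\max\{|h|,k_\nu(\varepsilon_1)\}$. Stage $j$ starts at time $k_j$ and has two parts.

- **Recovery.** Follow an $\varepsilon_j$-recovery policy of $\nu$ until time
$$m_j=\big\lceil\max\{\lambda k_j/\varepsilon_j,\ k_{\mu_j}(\varepsilon_j),\ k_\nu(\varepsilon_{j+1})\}\big\rceil .$$
- **Test.** If $\mu_j(\omega_{m_j})>0$, follow an $\varepsilon_j$-recovery policy of $\mu_j$ from time $m_j$. Let $k_{j+1}$ be the first time at which its promise fails. If there is no test, put $k_{j+1}=m_j$.

**Every test ends.** A promise that never failed would give $\liminf R_t/t\ge V^\ast_{\mu_j}-\varepsilon_j>v$. This has probability zero in $\nu$.

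**Every better environment is refuted.** Fix a better $\mu$, let $L_t=\mu(\omega_t)/\nu(\omega_t)$, and consider a stage with $\mu_j=\mu$. Condition on the history $g$ at time $m_j$, and suppose $\mu(g)>0$. Summing over the histories $g'$ at which the test ends gives
$$\mathbb E\big[L_{k_{j+1}}\mid g\big]\le\sum_{g'}\frac{\mu(g')}{\nu(g)}=L_{m_j}\sum_{g'}\frac{\mu(g')}{\mu(g)}\le\varepsilon_jL_{m_j}.$$
The last step holds because the final sum is the probability that the promise fails in $\mu$. The resulting bound also holds when $\mu(g)=0$, as both sides are then zero.

Optional stopping gives $\mathbb E L_{m_j}\le L_{|h|}$. Hence $\mathbb E\inf_tL_t\le\varepsilon_jL_{|h|}$ for infinitely many $j$, and $\inf_tL_t=0$ almost surely.

**The run lies in $G_\nu$.** By the Borel–Cantelli lemma, almost surely the promise of $\nu$ holds throughout $[k_j,m_j]$ for all large $j$. Fix such a $j$, large enough that the same is true of all later stages. Since $\lambda k_j\le\varepsilon_jm_j$,
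$$R_{m_j}\ge v(m_j-\lambda k_j)-\varepsilon_jm_j\ge(v-2\varepsilon_j)m_j .$$
This proves $\limsup R_t/t\ge v$.

For $m_j\le t<k_{j+1}$, the promise of $\mu_j$ holds. Lemma 5.1, with $a=\max\{v-2\varepsilon_j,0\}$ and $u=V^\ast_{\mu_j}$, gives $R_t/t\ge v/\lambda-3\varepsilon_j$. One further step lowers the average by at most $1/m_j\le\varepsilon_j$. So, with or without a test,
$$R_t/t\ge v/\lambda-4\varepsilon_j\qquad(m_j\le t\le k_{j+1}).$$

Apply Lemma 5.1 to the next recovery, with $a=\max\{v/\lambda-4\varepsilon_j,0\}$ and $u=v$. This gives
$$R_t/t\ge v/\lambda^2-4\varepsilon_j-\varepsilon_{j+1}\qquad(k_{j+1}\le t\le m_{j+1}).$$
These intervals cover all large times, so $\liminf R_t/t\ge v/\lambda^2$. $\square$

### 5.3 Upper Bound with Recurrence (Proof of Theorem 3.11, Part 1)

We verify the condition of Theorem 3.4, with $W$ the set of all possible histories. Fix $\nu$ and $h$ with $\nu(h)>0$. If $V^\ast_\nu=1$, there is no better environment, and it suffices to go home and play optimally.

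Otherwise $\nu$ is recurrent. Let $s^\ast$ be a home, and let $p^\ast$ be a policy that, started there, almost surely earns $V^\ast_\nu$ and returns infinitely often.

**The construction.** Let $u_1,u_2,\dots$ list every nonempty finite word of actions infinitely often. *Excursion $j$* starts at $s^\ast$, plays $u_j$, and then returns to $s^\ast$.

From $h$, first go to $s^\ast$, and let $\ell_0$ be the time of arrival. Then run $p^\ast$, pausing it at some of its visits to $s^\ast$ to make excursions. The policy $p^\ast$ sees only its own steps. By the Markov property, its run and the excursions can be sampled independently and spliced together.

Let $\ell_j$ be the length of excursion $j$. All the $\ell_j$ are almost surely finite, and their laws do not depend on when the excursions are made. Choose $n_1<n_2<\cdots$ with
$$\Pr(\ell_0+\dots+\ell_j>n_j/j)\le2^{-j}.$$
Make excursion $j$ at the first visit of $p^\ast$ to $s^\ast$ after it has taken at least $n_j$ steps. Excursions assigned to the same visit are made in order.

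**The run earns $V^\ast_\nu$.** From the start of excursion $j$ to the start of excursion $j+1$, the elapsed time is at least $n_j$. At most $\ell_0+\dots+\ell_j$ of the elapsed steps were not taken by $p^\ast$. By the Borel–Cantelli lemma, the fraction of such steps tends to zero almost surely. Since rewards are bounded, the run earns $V^\ast_\nu$.

**Every better environment is refuted.** Let $\mu$ be better than $\nu$. If $s^\ast$ is not reachable in $\mu$, the $\mu$-likelihood is zero on arrival at $s^\ast$, and $\mu$ is refuted.

Otherwise, some policy started from $s^\ast$ earns $V^\ast_\mu$ almost surely in $\mu$, by going to the home of $\mu$ first. No policy does this in $\nu$. So the two MDPs, started from $s^\ast$, assign different likelihoods to some finite history.

For the action word of that history, both likelihoods are probability distributions on percept words. They must therefore differ at some history $g$ whose $\nu$-likelihood from $s^\ast$ is positive. Let $\rho\ne1$ be the ratio of its $\mu$-likelihood to its $\nu$-likelihood from $s^\ast$.

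Infinitely many independent excursions play the action word of $g$, so almost surely infinitely many of them begin with $g$. Each occurrence of $g$ multiplies $L_t=\mu(\omega_t)/\nu(\omega_t)$ by $\rho$. By Fact 2.3, $L_t$ has a finite limit, and that limit must be zero. $\square$

## 6 Further Results on the Form of the Characterization

Theorem 3.4 asks whether an informed agent has a suitable policy. One might hope to replace this by an explicit test built from sums, limits and inequalities in the transition probabilities. No such test exists, even for two environments. Give the space of transition probabilities the product topology.

**Proposition 6.1.** *Fix $\lambda>1$. There are finite action and percept sets for which no Borel condition on pairs of environments agrees, on all pairs of lag at most $\lambda$, with the existence of a self-optimizing policy.*

*Proof.* Take $\nu$ from Section 4.3 with $v=1/2$. Let each action also carry a bit that affects neither warmth nor rewards. The bit string $0^{n_1}1\cdots0^{n_m}1$ encodes the sequence $(n_1,\dots,n_m)$.

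Let $\mathcal T$ be a tree of finite sequences of nonnegative integers. Declare a step a knock if it is a warm probe, or if the bits played up to and including it encode a node of $\mathcal T$. Let $\mu_{\mathcal T}$ be the resulting hidden-door environment. As in Section 4.3, it has value $1$ and lag at most $\lambda$.

If $\mathcal T$ has an infinite branch, the agent can always work while spelling out that branch. It earns $1/2$ in $\nu$, and it opens the door almost surely in $\mu_{\mathcal T}$. This policy is self-optimizing.

If $\mathcal T$ has no infinite branch, every run encodes only finitely many of its nodes. By Lemma 4.2, a self-optimizing policy would make infinitely many warm probes in $\nu$. By (2), it would fail to earn $1/2$ there.

Thus $\{\nu,\mu_{\mathcal T}\}$ has a self-optimizing policy exactly when $\mathcal T$ has an infinite branch. Each transition probability of $\mu_{\mathcal T}$ depends on the membership of at most one node, so the map $\mathcal T\mapsto\mu_{\mathcal T}$ is continuous. The set of trees with an infinite branch is complete analytic, and hence not Borel [Kec95, Theorem 27.1]. $\square$

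## 7 Concluding Remarks

For countable classes, a self-optimizing policy exists exactly when informed agents can safely act optimally while refuting every better environment. This criterion yields the tight factor $1/\lambda^2$ under lag $\lambda$, and a maximal recurrence condition for countable-state MDPs with homes.

Countability is essential to our upper bound. Consider the class of all deterministic environments that reward guessing the next bit of a fixed sequence. Each has value $1$ and no better rival, so the condition of Theorem 3.4 holds. Yet every policy fails on the sequence that contradicts its guesses. A treatment of uncountable classes must also account for how many different behaviours the learner has to search through. Another direction is to determine when the learner can be made computable, since our proof selects its closed sets nonconstructively.

## A Value-Stability Implies Lag One

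Up to rescaling rewards and shifting indices by one, [RH08] calls an explorable environment $\nu$ *value-stable* if there are:

- numbers $r^\nu_i\in[0,1]$ whose averages converge to $V^\ast_\nu$;
- a function $d(k,\eta)$ that is $o(k)$ for each $\eta>0$; and
- a function $\varphi(n,\eta)$ that is summable in $n$ for each $\eta>0$,

such that every history $h$ of length $k$ admits a policy $p$ satisfying, for all $n$ and $\eta$,
$$P^p_{\nu,h}\Big(\sum_{i=k+1}^{k+n}r^\nu_i-(R_{k+n}-R_k)>d(k,\eta)+n\eta\Big)\le\varphi(n,\eta).$$

Fix $\varepsilon>0$ and put $\eta=\varepsilon/3$. Choose $n_0$ with $\sum_{n>n_0}\varphi(n,\eta)\le\varepsilon$. For all large $k$, we have $k\ge n_0/\varepsilon$, $d(k,\eta)\le\eta k$, and $\big|\sum_{i\le s}r^\nu_i-sV^\ast_\nu\big|\le\eta s$ for every $s\ge k$.

If $t-k\le n_0$, the right side of (1) with $\lambda=1$ is nonpositive, so (1) holds. By a union bound, with probability at least $1-\varepsilon$, all $t>k+n_0$ satisfy
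$$R_t-R_k\ \ge\ V^\ast_\nu(t-k)-2\eta t-\eta k-\eta(t-k)\ =\ V^\ast_\nu(t-k)-\varepsilon t .$$
Hence $\nu$ has lag at most $1$. $\square$
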